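# The Exact Price of Selfish Privacy Budgets for Client Sampling with Linear Rewards in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FedPCS framework of Yuan and Wang, clients choose their own privacy budgets, and a sampled client earns a reward linear in its budget and bears a quadratic privacy cost. We determine how far any redesign of this framework can reduce the worst-case model error. We consider Gaussian gradient uploads, regularized smooth convex losses and long training horizons. The benchmark is a server that knows all privacy costs and has the same sampling capacity and maximum reward rate. First, sampling clients in inverse proportion to the square root of their budgets keeps the squared error within a factor 3 of this benchmark. Second, the constant 3 is optimal. For independent private costs, many clients and a small sampling ratio, no interactive protocol guarantees a smaller factor, even in its best equilibrium and with a known prior. In this regime, we also find the exact optimal factor $\Lambda(\kappa)$ when the cost coefficients differ by at most a factor $\kappa$. It satisfies $3-\Lambda(\kappa)\sim16\pi^2/(3\ln^2\kappa)$. Finally, the optimal factor remains 3 for polynomial costs with nonnegative coefficients, equals $e^2$ for nonnegative combinations of arbitrary powers, and is unbounded for general convex costs.

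## I. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [2]. Because communication is limited, the server hears from only $K$ of the $N$ clients in each iteration. Because gradients leak information, these clients add noise before uploading. When clients decide how much noise to add, the sampling rule both allocates communication and shapes their decisions.

Yuan and Wang [1] model this interaction in FedPCS. A client that uploads with privacy budget $\rho$ receives $R\rho$ and bears a cost $\varphi_i\rho^2$. Its sampling weight is proportional to $\rho$, which encourages large budgets. They give upper bounds on the model error and on a price of anarchy (PoA) for the clients' welfare.

However, the two roles of sampling conflict. Accuracy requires hearing *more* often from noisy clients, so that their noise averages out. Incentives call for hearing from them *less* often, since otherwise adding noise is rewarded. *An upper bound for one rule does not tell us how much accuracy this conflict must cost.* This leads to three questions.

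**Key Question 1:** *Can a sampling rule stay within a constant factor of a server that knows the privacy costs?*

**Key Question 2:** *What is the best factor if the server may also adapt its sampling, vary its rewards and change its training algorithm?*

**Key Question 3:** *How does the answer depend on the form of the privacy cost?*

The second question is the difficult one. A lower bound must cover protocols whose decisions depend on earlier gradients, as well as biased estimators. To be exact, it must lose no constant in either the statistical or the strategic argument.

Our results concern the leading $1/T$ term of the squared error after $T$ iterations, with Gaussian uploads and rewards of at most $R$ per unit of budget. Our contributions are as follows.

- *A Prior-Free Rule with PoA 3:* Under quadratic costs, square-root sampling is within a factor 3 of the full-information optimum for all $N$, $K$ and cost coefficients. Clients only need to avoid strictly dominated choices (Theorem 1).

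- *The Exact Limit of All Protocols:* Suppose that the coefficients lie in a known range of ratio $\kappa$ and that $K/N\le1/(3\sqrt\kappa)$. We construct a truthful menu with PoA at most $(1+3\sqrt\kappa/N)\Lambda(\kappa)$ (Theorem 2). We also construct an i.i.d. prior under which every equilibrium of every protocol loses a factor of at least $\Lambda(\kappa)/(1+\sqrt\kappa/N)$ (Theorem 3). The function $\Lambda$ is explicit and increases from 1 to 3.

- *General Privacy Costs:* For costs $\varphi\rho^{1+s}$ with $s>0$, the best guarantee that holds for all $N$, $K$ and cost ranges is $(1+2s)^{1/s}$. For nonnegative combinations of powers it is $e^2$. The same square-root rule attains all these constants (Theorem 4). For arbitrary convex costs, no constant is possible (Proposition 3).

Section II discusses earlier work, and Section III sets up the model. Section IV characterizes the model error, and Section V determines the optimal PoA. Section VI treats general costs, and Section VII concludes.

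## II. Related Work

### A. Client Sampling Strategies

Neyman [4] shows that strata should be sampled in proportion to their weighted standard deviations. Chen *et al.* [5] derive variance-minimizing client sampling for FL. Ma *et al.* [6] and Xu *et al.* [7] optimize convergence upper bounds over selection probabilities when privacy budgets differ. In the model of [7], each client has a fixed budget for the whole training run. In [1] and here, each upload has its own budget and reward.

In [4]–[7], the noise does not respond strategically to the sampling rule. Our square-root rule is Neyman's allocation applied to the declared budgets. Our contribution is its guarantee under manipulation and the proof that no protocol has a better one.

### B. Incentive Mechanisms for Data Acquisition

Roth and Schoenebeck [9] and Chen *et al.* [10] design truthful surveys under a monetary budget. Chen and Zheng [11] compete, without a prior, with the best truthful survey that knows the prior. Fallah *et al.* [12] design Bayesian mechanisms for buying differentially private data. JSAM, by Xu *et al.* [8], chooses selection probabilities and compensation for a given prior, using an upper bound on the training loss. Ioannidis and Loiseau [13] bound the price of stability of a regression game in which sources choose their noise. Bergemann *et al.* [14] find optimal prior-free surplus guarantees in procurement and certify them with limits of Bayesian problems.

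Our argument shares the max–min pattern of [14], but its objective is estimation error and its scarce resource is communication. Unlike [1] and [8], we bound the actual error from below over all protocols, and we match the constant. We are not aware of an earlier result of this kind for client sampling with selfish budgets. We use three standard tools: the information-rent argument of Myerson [15], the van Trees method [16], and stochastic gradient descent with control variates [17], [18].

## III. System Model and Problem Formulation

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ K,\ \tau=K/N$ | number of clients, sampling capacity, sampling ratio |
| $\rho_i,\ x_i$ | privacy budget and inclusion probability |
| $R,\ c_i$ | maximum reward rate and privacy cost |
| $b_i,\ \kappa$ | break-even budget and the ratio of its range |
| $\mathcal E_T,\ V^*$ | normalized error and its full-information benchmark |

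### A. Federated Learning Model

Client $i$ holds a dataset $\mathcal D_i$ of $n_i$ records. Let $n=\sum_in_i$, $\theta_i=n_i/n$, and
$$F_i(w)=\frac\psi2\|w\|^2+\frac1{n_i}\sum_{\zeta\in\mathcal D_i}\ell(w,\zeta),\qquad F=\sum_i\theta_iF_i,\qquad w\in\mathbb R^d.$$

**Assumption 1.** We have $\psi>0$, and each $\ell(\cdot,\zeta)$ is convex, $\beta$-smooth and $W$-Lipschitz.

The minimizer $w^*$ of $F$ then lies in the ball $\mathcal W=\{w:\|w\|\le W/\psi\}$, on which $\|\nabla F_i\|\le2W$.

### B. $\rho$-zCDP Mechanism

An *upload* by client $i$ at the point $w$ with budget $\rho>0$ is
$$\nabla F_i(w)+\mathcal N\Big(0,\frac{2W^2}{\rho n_i^2}I_d\Big),\tag{1}$$
with fresh noise. It satisfies $\rho$-zero-concentrated differential privacy [3], and its variance is the one used in [1].

### C. Client Sampling Protocols

**Definition 1.** (Protocol) A protocol is a possibly randomized procedure to which the server commits. In each of $T$ iterations, the parties exchange arbitrary messages, and then at most $K$ clients make one upload each. The points and budgets of these uploads are determined by the preceding interaction and are known to the server. An upload with budget $\rho$ earns a reward in $[0,R\rho]$, and there are no other payments. Local data and noise affect the interaction only through the uploads. Finally, the server outputs a model $\hat w$.

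A client's utility is the expected sum, over its uploads, of the reward minus the cost $c_i(\rho)$. It may stay out for utility zero, and it participates when indifferent. Until Section VI, $c_i(\rho)=\varphi_i\rho^2$, where the *type* $\varphi_i$ is private.

FedPCS with rewards $R_t\le R$ is such a protocol, provided that its initial budgets are chosen by the clients or set independently of the types. Its budget recursion and budget bounds only restrict the clients' moves. Its utility also contains a correction cost, which Remark 4 covers.

### D. Problem Formulation

The *break-even budget* is $b_i=\sup\{\rho:c_i(\rho)\le R\rho\}$, which is $R/\varphi_i$ for quadratic costs. We assume $b_i\in[b_L,b_H]$ with $b_L>0$, and put $\kappa=b_H/b_L$. Define
$$V(x,\rho)=\sum_i\frac1{x_i\rho_i},\qquad V^*(b)=\min\Big\{V(x,b):x\in(0,1]^N,\ \sum_ix_i\le K\Big\}.$$
By the Cauchy–Schwarz inequality,
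$$V^*(b)\ge\frac1K\Big(\sum_ib_i^{-1/2}\Big)^2.\tag{2}$$
Equality holds if $\tau\le\kappa^{-1/2}$, because $x_i=Kb_i^{-1/2}/\sum_jb_j^{-1/2}$ is then feasible.

As in [1, Theorem 4], we measure accuracy by the optimality gap, which we normalize as
$$\mathcal E_T=\frac TC\,\mathbb E\|\hat w-w^*\|^2,\qquad C=\frac{2dW^2}{\psi^2n^2}.$$
Section IV shows that $V^*(b)$ is the best limit of $\mathcal E_T$ that a server knowing the types can guarantee.

**Definition 2.** (PoA for Accuracy) A protocol, specified for every $T$, has *PoA at most $\Gamma$* if selfish play gives $\limsup_T\mathcal E_T\le\Gamma V^*(b)$ for all types, losses and data.

A prior $\mu$ *forces the ratio $\Gamma$* if the following holds for some loss and data distribution. When the types are i.i.d. from $\mu$ and independent of the data, every sequence of protocols and Bayes–Nash equilibria satisfies $\liminf_T\mathcal E_T\ge\Gamma\,\mathbb E V^*(b)$.

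In our upper bounds, selfish play means that no client makes a strictly dominated choice, which includes every equilibrium. In our lower bounds, the protocol may depend on $\mu$, and an equilibrium requires every type in the support of $\mu$ to play a best response.

## IV. Convergence Analysis

We first show that $V$ is the exact leading constant of the error. Fix budgets $\rho$ and feasible probabilities $x$. Place intervals of lengths $x_i$ consecutively in $[0,K)$, and select those that meet a uniformly shifted copy of $\mathbb Z$. This is systematic sampling [19]. It selects at most $K$ clients and includes client $i$ with probability $x_i$.

Repeat this independently in each iteration. Let $I_i^t$ be the selection indicator and $y_i^t$ the upload at $w_t$. Starting from $w_1=0$ and $\bar y_i^1=0$, set
$$\bar y_i^t=\frac1{t-1}\sum_{k<t}\frac{I_i^ky_i^k}{x_i},\qquad G_t=\sum_i\theta_i\Big(\bar y_i^t+\frac{I_i^t}{x_i}(y_i^t-\bar y_i^t)\Big),\qquad w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{G_t}{\psi t}\Big).\tag{3}$$

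**Proposition 1.** (Achievable Error) Under Assumption 1, the output $\hat w=w_{T+1}$ satisfies $\mathcal E_T\le V(x,\rho)+O(\ln T/T)$. For fixed model parameters, the remainder is uniform over the data and over all $x_i,\rho_i$ bounded away from zero.

The proof is in Appendix A. For the converse, consider any protocol and any strategies. With $I_i^t$ indicating an upload by client $i$, define
$$(X_i,P_i,Q_i)(\varphi)=\frac1T\,\mathbb E\Big[\sum_tI_i^t\,\big(1,\ \rho_i^t,\ (\rho_i^t)^2\big)\ \Big|\ \varphi_i=\varphi\Big].\tag{4}$$
The sampling capacity gives $\sum_i\mathbb EX_i\le K$.

**Proposition 2.** (Unavoidable Error) There are a loss satisfying Assumption 1 and a data distribution such that, for any types independent of the data, any protocol and any strategies,
$$\mathcal E_T\ge\sum_i\mathbb E\frac1{P_i+\varepsilon_T},\qquad\varepsilon_T=\frac{2\pi^2d}{T\min_in_i^2}.$$

The proof is in Appendix B.

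**Remark 1.** (Full Information) Suppose that the server knows the types. Since $R\rho-\varphi_i\rho^2\le R(b_i-\rho)$, voluntary participation implies $P_i\le b_iX_i$. Proposition 2 then gives $\liminf_T\mathcal E_T\ge V^*(b)$. By Proposition 1, prescribing $\rho_i=b_i$ attains this value.

## V. Efficiency Analysis via Price of Anarchy

### A. Square-Root Sampling

Each participating client declares one budget $\rho_i$ for the whole run and receives $R\rho_i$ per upload. The server runs (3) with
$$x_i=\min\{1,\lambda/\sqrt{\rho_i}\},\qquad\text{where $\lambda$ solves }\sum_ix_i=K.\tag{5}$$
If at most $K$ clients participate, we take $\lambda=\infty$.

**Theorem 1.** (Square-Root Sampling) For quadratic costs and all $N$, $K$ and $\kappa$, the rule (5) has PoA at most 3.

***Proof.*** Fix the other clients' choices. The utility of client $i$ per iteration is
$$x_i\sqrt{\rho_i}\cdot g(\rho_i),\qquad g(\rho)=\sqrt\rho\,\big(R-c_i(\rho)/\rho\big).\tag{6}$$
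The threshold $\lambda$ is nondecreasing in $\rho_i$, and hence so is the positive factor $x_i\sqrt{\rho_i}=\min\{\sqrt{\rho_i},\lambda\}$. The factor $g(\rho)=\sqrt\rho(R-\varphi_i\rho)$ is positive and strictly increasing on $(0,b_i/3]$. Thus $b_i/3$ strictly dominates every smaller budget. It also strictly dominates staying out and every budget above $b_i$. Hence $\rho_i\in[b_i/3,b_i]$.

The probabilities (5) minimize $V(\cdot,\rho)$, because each $x_i$ minimizes $1/(x\rho_i)+x/\lambda^2$ on $(0,1]$. Therefore $V(x,\rho)=V^*(\rho)\le3V^*(b)$, and Proposition 1 applies. ∎

**Remark 2.** (Rules That Favor Large Budgets) Suppose that budgets $\rho_i\le b_i$ are held fixed and that a larger budget never has a smaller inclusion probability. Uniform and budget-proportional sampling both have this property. Chebyshev's sum inequality gives
$$V(x,\rho)\ge\frac1N\sum_i\frac1{x_i}\sum_i\frac1{\rho_i}\ge\frac NK\sum_i\frac1{b_i}.$$
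Let a fraction $1/(1+\sqrt\kappa)$ of the clients have $b_i=b_L$, let the others have $b_i=b_H$, and let $\tau\le\kappa^{-1/2}$. By (2), $V/V^*\ge(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, which is unbounded. By Proposition 2, no aggregation method removes this loss.

**Remark 3.** (The Criteria of [1]) Under (5), $x_i$ is nonincreasing in $\rho_i$, so budgets above $b_i/2$ are also dominated. On $[b_i/3,b_i/2]$, the profit $R\rho-\varphi_i\rho^2$ is at least $8/9$ of its maximum. The rule therefore keeps $8/9$ of the optimal social welfare as defined in [1].

The finite-horizon bounds in [1, Theorem 5] contain the sampling term $\sum_i\chi_i(\rho_i)^2/x_i$. Here $\chi_i(\rho)^2=\theta_i^2(D^2+2dW^2/(\rho n_i^2))$, and $D$ bounds the gradients. Since $\chi_i$ decreases and $\sqrt\rho\,\chi_i(\rho)$ is nondecreasing, the same proof applies to $x_i=\min\{1,\lambda\chi_i(\rho_i)\}$. This rule keeps that term within a factor 3 of its minimum over feasible $x$ and $\rho\le b$.

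### B. The Optimal Menu for a Known Cost Range

For $\Lambda\in(1,3)$, define
$$\omega(z)=3-\Lambda(1-z^2),\qquad\nu(z)=2-(1+z)\omega(z)=\Lambda(1-z)(1+z)^2-1-3z.$$
The function $\omega$ is positive. The function $\nu$ is concave on $[-1/3,1]$, positive at $-1/3$ and at $0$, and negative at $2/3$. It therefore has a unique root $z_1\in(0,2/3)$ in this interval and is positive on $[-1/3,z_1)$. Put $z_0=\max\{-1/3,-\sqrt{1-1/\Lambda}\}$ and
$$L(\Lambda)=2\ln\frac2{\omega(z_0)}+\int_{z_0}^{z_1}\frac{2\nu(z)}{(1-z^2)\omega(z)}\,dz.\tag{7}$$

**Lemma 1.** (The Optimal Ratio) For each $\kappa>1$, the equation $L(\Lambda)=\ln\kappa$ has a unique solution $\Lambda(\kappa)\in(1,3)$. It increases from 1 to 3, and as $\kappa\to\infty$,
$$\Lambda(\kappa)=3-(1+o(1))\frac{16\pi^2}{3\ln^2\kappa}.$$

Appendix C gives the proof and evaluates the integral. For example, $\Lambda=2$ at $\kappa\approx9.2$, and $\Lambda=2.5$ at $\kappa\approx260$.

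Fix $\kappa>1$ and $\Lambda=\Lambda(\kappa)$. We choose the units of budget and money so that $R=1$ and $\varphi\in[1,\kappa]$, which changes none of the ratios. Let
$$p(z)=\frac1{\Lambda(1-z)},\qquad q(z)=\frac{p(z)^2}{1+z},\qquad h=p-q.$$
Direct calculation gives
$$\frac{q'}q=\frac{1+3z}{1-z^2},\qquad h'=\frac{q\nu}{1-z^2},\qquad h=q(2-\omega).\tag{8}$$
Thus $q$ and $h$ increase on $[z_0,z_1]$. Moreover, $h(z_0)\ge0$, with equality unless $z_0=-1/3$.

For $u\in[0,h(z_1)]$, let $z(u)=z_0$ if $u\le h(z_0)$, and let $z(u)=h^{-1}(u)\in[z_0,z_1]$ otherwise. Associate a type $\varphi$ with $u$ by
$$\ln\frac\kappa\varphi=\int_0^u\frac{dy}{q(z(y))-y/2}.\tag{9}$$
The denominator is continuous and at least $q-h/2=q\omega/2>0$. At $u=h(z_1)$, split the integral at $h(z_0)$ and substitute $y=h(z)$ in the second part. By (8), the two parts are the two terms of (7), so their sum is $\ln\kappa$.

Hence (9) defines $u$ as a decreasing $C^1$ function of $\varphi\in[1,\kappa]$, with $u(\kappa)=0$ and $\varphi u'=u/2-q$. We now also regard $z$ as a continuous nonincreasing function of $\varphi$. It equals $z_1$ only at $\varphi=1$. Define
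$$X^*=\sqrt\varphi\,(1+z),\qquad\rho^*=\frac1{\Lambda\varphi(1-z^2)},\qquad U^*=\frac u{\sqrt\varphi},$$
$$P^*=X^*\rho^*=\frac p{\sqrt\varphi},\qquad Q^*=X^*(\rho^*)^2=\frac q{\varphi^{3/2}}.$$
Then $Q^*$ is strictly decreasing and $(U^*)'=-Q^*$. Since $u\le h(z)$, with equality unless $z=-1/3$, we have
$$M^*:=\varphi Q^*+\int_\varphi^\kappa Q^*=\frac{q+u}{\sqrt\varphi}\le P^*,\qquad\text{with equality unless }z=-1/3.\tag{10}$$

In the *menu protocol*, client $i$ reports a type $\hat\varphi_i\in[1,\kappa]$. It uses the budget $\rho^*(\hat\varphi_i)$ and receives $M^*(\hat\varphi_i)/X^*(\hat\varphi_i)$ per upload. The server runs (3) with
$$x_i=\frac{KX^*(\hat\varphi_i)}{2\sqrt\kappa+\sum_{j\ne i}X^*(\hat\varphi_j)}.\tag{11}$$
In the denominator, an absent client is counted as reporting $\kappa$.

**Theorem 2.** (Optimal Menu) For quadratic costs, $\kappa>1$ and $\tau\le1/(3\sqrt\kappa)$, truthful participation is a dominant strategy in the menu protocol. Its PoA is at most $(1+3\sqrt\kappa/N)\Lambda(\kappa)$.

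***Proof.*** We have $2/3\le X^*\le2\sqrt\kappa$. The denominator in (11) therefore lies between $\sum_jX^*(\hat\varphi_j)$ and $1+3\sqrt\kappa/N$ times that sum. Thus $\sum_ix_i\le K$ and $x_i\le3\tau\sqrt\kappa\le1$. By (10), the reward per upload lies in $[0,\rho^*]$, so the protocol is feasible.

Up to a positive factor that its report does not affect, a client of type $\varphi$ reporting $\hat\varphi$ obtains
$$M^*(\hat\varphi)-\varphi Q^*(\hat\varphi)=U^*(\hat\varphi)+(\varphi-\hat\varphi)(U^*)'(\hat\varphi).$$
Since $U^*$ is strictly convex, the unique maximizer is $\hat\varphi=\varphi$, with value $U^*(\varphi)\ge0$.

For truthful reports, write $S=\sum_i\sqrt{\varphi_i}$ and $Z=\sum_i\sqrt{\varphi_i}\,z(\varphi_i)$. Then $\sum_iX^*(\varphi_i)=S+Z$ and $\sum_i1/P^*(\varphi_i)=\Lambda(S-Z)$. Hence
$$V(x,\rho)\le\Big(1+\frac{3\sqrt\kappa}N\Big)\frac{\Lambda(S^2-Z^2)}K\le\Big(1+\frac{3\sqrt\kappa}N\Big)\Lambda V^*(b)$$
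by (2). Proposition 1 completes the proof. ∎

### C. A Matching Lower Bound for All Protocols

Two lemmas reduce an interactive protocol to a problem in one variable. The first is the information-rent inequality of [15], combined with the cap on rewards.

**Lemma 2.** (Information Rent) Let the types be i.i.d. with support $[\varphi_L,\varphi_H]\subset(0,\infty)$ and independent of the data. In every equilibrium of every protocol, $P_i$ and $Q_i$ are bounded, and
$$RP_i(\varphi)\ge\varphi Q_i(\varphi)+\int_\varphi^{\varphi_H}Q_i(y)\,dy.\tag{12}$$

***Proof.*** Let $U_i(\varphi)\ge0$ be the equilibrium utility per iteration. The profit of an upload is at most a constant minus $\varphi\rho^2/2$, so $Q_i(\varphi)<\infty$.

By independence, a client that imitates type $\varphi'$ obtains the same distribution of budgets and rewards as that type. Therefore
$$U_i(\varphi)\ge U_i(\varphi')+(\varphi'-\varphi)Q_i(\varphi').$$
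Adding the inequality with the two types exchanged shows that $Q_i$ is nonincreasing. Hence $Q_i$ is bounded, and so is $P_i\le1+Q_i$. Summing along finer and finer partitions of $[\varphi,\varphi_H]$ gives $U_i(\varphi)\ge\int_\varphi^{\varphi_H}Q_i$. Finally, the reward cap gives $U_i\le RP_i-\varphi Q_i$. ∎

**Lemma 3.** (Lower-Bound Certificate) Let $\tau\le\kappa^{-1/2}$, let $\mu$ be a prior, and let $v\ge0$ be a bounded function of the type. Suppose that $\mathbb E[vP_i]\le\mathbb EX_i$ for all $i$ in every equilibrium of every protocol. Then, on the data of Proposition 2,
$$\mathcal E_T\ge\frac{N^2(\mathbb E\sqrt v)^2}{K+N\varepsilon_T\mathbb Ev}\qquad\text{for every }T,\tag{13}$$
and $\mu$ forces the ratio $(1+\sqrt\kappa/N)^{-1}\big(\mathbb E\sqrt v\,/\,\mathbb Eb^{-1/2}\big)^2$.

***Proof.*** By Cauchy–Schwarz,
$$(N\,\mathbb E\sqrt v)^2\le\sum_i\mathbb E\frac1{P_i+\varepsilon_T}\cdot\sum_i\mathbb E[v(P_i+\varepsilon_T)].$$
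Proposition 2 and $\sum_i\mathbb EX_i\le K$ give (13). Next, $\mathbb Eb^{-1}\le b_L^{-1/2}\mathbb Eb^{-1/2}\le\sqrt\kappa(\mathbb Eb^{-1/2})^2$. Equality in (2) and independence then give
$$\mathbb EV^*\le\frac{N^2}K\Big(1+\frac{\sqrt\kappa}N\Big)(\mathbb Eb^{-1/2})^2.$$
Divide and let $T\to\infty$. ∎

**Theorem 3.** (Limit of All Protocols) For quadratic costs, $\kappa>1$ and $\tau\le\kappa^{-1/2}$, there is a prior that forces the ratio
$$\frac{\Lambda(\kappa)}{1+\sqrt\kappa/N}.$$

***Proof.*** We use the units and functions of Section V-B. Put
$$\xi=\frac1{\rho^*}=\Lambda\varphi(1-z^2),\qquad a=\Lambda\varphi(1-z)(1+3z)\ge0,$$
$$v=2\xi-a=\Lambda\varphi(1-z)^2,\qquad\Delta=\xi^2-\varphi a=\Lambda\varphi^2(1-z)\nu(z).$$

*Step 1: The prior.* The function $\Delta$ is continuous, positive on $(1,\kappa]$ and zero at 1. Near $\varphi=1$, (8) and (9) give
$$|d\varphi|=\frac{2\varphi\,\nu(z)}{(1-z^2)\omega(z)}\,|dz|.$$
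The factor $\nu$ cancels in $d\varphi/\Delta$, so $1/\Delta$ is integrable. We may therefore define
$$A(\varphi)=\exp\int_1^\varphi\frac{a(y)}{\Delta(y)}\,dy,\qquad\mu_0=\frac{\delta_1}{a(1)}+\frac{A(\varphi)}{\Delta(\varphi)}\,d\varphi,$$
where $\delta_1$ is a unit mass at 1 and $a(1)>0$. Let $\mu$ be $\mu_0$ normalized to a probability measure. Its support is $[1,\kappa]$.

Since $A'=aA/\Delta$, we have $\int_{[1,y]}a\,d\mu_0=A(y)$. Since $\Delta(1)=0$, we also have $\Delta\,d\mu_0=A\,d\varphi$. For every bounded measurable $Q$, Fubini's theorem now gives
$$\mathbb E\Big[a\Big(\varphi Q+\int_\varphi^\kappa Q\Big)\Big]=\mathbb E[(\varphi a+\Delta)Q]=\mathbb E[\xi^2Q].\tag{14}$$

*Step 2: The certificate.* In any equilibrium, (12), (14) and $a\ge0$ give $\mathbb E[aP_i]\ge\mathbb E[\xi^2Q_i]$. Averaging $I_i^t(1-\xi\rho_i^t)^2\ge0$ as in (4) gives $X_i\ge2\xi P_i-\xi^2Q_i$. Together,
$$\mathbb EX_i\ge\mathbb E[(2\xi-a)P_i]=\mathbb E[vP_i].$$

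*Step 3: Its value.* The weight $a$ vanishes wherever (10) is strict, so (14) gives $\mathbb E[aP^*]=\mathbb E[\xi^2Q^*]$. Also, $X^*=2\xi P^*-\xi^2Q^*$ because $\xi\rho^*=1$. Thus $\mathbb EX^*=\mathbb E[vP^*]$, that is,
$$\mathbb E[\sqrt\varphi(1+z)]=\mathbb E[\sqrt\varphi(1-z)].$$
It follows that $\mathbb E[\sqrt\varphi\,z]=0$, and hence $\mathbb E\sqrt v=\sqrt\Lambda\,\mathbb E\sqrt\varphi=\sqrt\Lambda\,\mathbb Eb^{-1/2}$. Lemma 3 completes the proof. ∎

Theorems 2 and 3 identify $\Lambda(\kappa)$ as the optimal PoA as $N\to\infty$ with $\tau\le1/(3\sqrt\kappa)$. For any fixed $K$, taking $\kappa$ large and then $N$ large forces a ratio arbitrarily close to 3. Adaptive sampling, time-varying rewards below the cap, and knowledge of the prior therefore cannot improve the constant in Theorem 1.

## VI. General Privacy Costs

A type is now a cost function. We consider continuous nonnegative costs that have a finite break-even budget and satisfy $c(\rho)<R\rho$ for some $\rho$.

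### A. Combinations of Powers

For $s>0$, let $\mathcal C_s$ consist of the costs for which $c(\rho)/\rho$ is a convex function of $\rho^s$. Let $\mathcal C_0$ consist of those for which it is a convex function of $\ln\rho$. Subject to the conditions above, $\mathcal C_1$ contains all polynomials with nonnegative coefficients, and $\mathcal C_0$ contains all nonnegative combinations of real powers. Put
$$\Gamma_s=(1+2s)^{1/s},\qquad\Gamma_0=e^2.$$

The benchmark keeps its meaning. For $c\in\mathcal C_s$, a supporting line bounds $R\rho-c(\rho)$ by a positive multiple of $\rho(b^s-\rho^s)$, or of $\rho\ln(b/\rho)$ if $s=0$. These functions are concave, so $R\rho-c(\rho)\le k(b-\rho)$ for some $k>0$. The same bound holds for convex $c$. This is all that Remark 1 needs.

**Theorem 4.** (Optimal PoA for Each Cost Class)

(i) For $s\ge0$, costs in $\mathcal C_s$, and all $N$, $K$ and $\kappa$, the rule (5) has PoA at most $\Gamma_s$.

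(ii) For $s>0$, $\kappa>1$ and $\tau\le\kappa^{-1/2}$, a prior on the costs $\varphi\rho^{1+s}$ forces the ratio
$$\frac{\Gamma_s}{1+\sqrt\kappa/N}\left(\frac{\ln\kappa+2\sqrt{\Gamma_s}}{\ln\kappa+2\Gamma_s}\right)^2.$$

Consequently, for every $s\ge0$, the best PoA guarantee for $\mathcal C_s$ that holds for all $N$, $K$ and $\kappa$ is exactly $\Gamma_s$.

***Proof.*** (i) For $s>0$ and $\rho<b$, write the second factor in (6) as
$$g(\rho)=\sqrt\rho\,(b^s-\rho^s)\cdot\frac{R-c(\rho)/\rho}{b^s-\rho^s}.$$
Since $c(b)/b=R$, the quotient is the slope of a chord of a convex function, so it is nondecreasing. The factor $\sqrt\rho(b^s-\rho^s)$ is strictly increasing on $(0,b/\Gamma_s]$.

A budget below $b/\Gamma_s$ with $g>0$ is therefore strictly dominated by $b/\Gamma_s$. Staying out, or choosing a budget with $g\le0$, is strictly dominated by a profitable budget. Thus $\rho_i\in[b_i/\Gamma_s,b_i]$, and we conclude as in Theorem 1. For $s=0$, replace $b^s-\rho^s$ by $\ln(b/\rho)$.

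(ii) Choose units with $R=1$ and $b=\varphi^{-1/s}\in[1,\kappa]$. Redefine $Q_i$ in (4) with the exponent $1+s$. The proof of Lemma 2 applies with this exponent and gives
$$P_i(b)\ge b^{-s}Q_i(b)+\int_1^bsy^{-s-1}Q_i(y)\,dy.$$
Let $\sigma=b^{-3/2}db+2\kappa^{-1/2}\delta_\kappa$, so that $\sigma([y,\kappa])=2y^{-1/2}$. Let $v(b)=\Gamma_s/b$ for $b<\kappa$, and let $v(\kappa)=1/\kappa$. Integrating against $\sigma$ yields
$$\int P_i\,d\sigma\ge\int v^sQ_i\,d\sigma.\tag{15}$$

Convexity gives $(v\rho)^{1+s}\ge(1+s)v\rho-s$, and hence $v^sQ_i\ge(1+s)P_i-sX_i/v$. Substituting into (15) gives $\int P_i\,d\sigma\le\int(X_i/v)\,d\sigma$. For the prior $\mu\propto\sigma/v$, this says $\mathbb E[vP_i]\le\mathbb EX_i$. Moreover,
$$\frac{\mathbb E\sqrt v}{\mathbb Eb^{-1/2}}=\frac{\Gamma_s^{-1/2}\ln\kappa+2}{\Gamma_s^{-1}\ln\kappa+2},$$
so Lemma 3 proves (ii).

For the last assertion, let $N\to\infty$ with $K$ fixed, and then let $\kappa\to\infty$. The costs $\varphi\rho^{1+s}$ belong to both $\mathcal C_s$ and $\mathcal C_0$, and $\Gamma_s\to e^2$ as $s\downarrow0$. ∎

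**Remark 4.** (Correction Costs) The utility in [1] also charges $(1-\varphi_i)(\alpha_i^t)^2$ per upload, where $\alpha_i^t\in[0,1]$ is a correction factor. Theorem 4(ii) with $s=1$, and thus the limiting lower bound 3, remains valid for this utility when $\varphi_H\le1/3$ in the original units.

To see this, let $B_i$ be the average of $I_i^t(\alpha_i^t)^2$ as in (4). The proof of Lemma 2, with $Q_i-B_i$ as the monotone function, adds $(1-\varphi)B_i-\int_\varphi^{\varphi_H}B_i$ to the right side of (12). In the variable $\varphi$, the measure $\sigma$ is proportional to $\varphi^{-1/2}d\varphi+2\sqrt{\varphi_L}\,\delta_{\varphi_L}$. Against this measure, the added term integrates to at least $\int(1-3\varphi)\varphi^{-1/2}B_i\,d\varphi\ge0$. Hence (15) still holds.

### B. Arbitrary Convex Costs

Convexity alone does not allow a constant PoA.

**Proposition 3.** (Convex Costs) For convex costs with break-even budgets in a known range of ratio $\kappa$, some protocol has PoA at most $5\sqrt\kappa$. If $\kappa\ge2$ and $\tau\le\kappa^{-1/2}$, a prior on two convex nondecreasing costs forces the ratio $\sqrt\kappa/32$.

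The proof is in Appendix D.

## VII. Conclusion

We determined the worst-case accuracy that selfish privacy budgets must cost under a linear reward cap, Gaussian uploads and long training on regularized convex losses. For the quadratic costs of FedPCS, the optimal factor is 3, and square-root sampling attains it without a prior. For a known cost range, many clients and a small sampling ratio, the factor is $\Lambda(\kappa)$. For nonnegative combinations of powers, it is $e^2$.

These are worst-case statements, and another rule may do better on a particular population. We have not determined the exact factor for large sampling ratios or short horizons. Correlated types, and a total monetary budget in place of the reward cap, also lie outside our analysis.

## Appendix A: Proof of Proposition 1

Let $D_t=\mathbb E\|w_t-w^*\|^2$. Given the past, $G_t$ has mean $\nabla F(w_t)$. Strong convexity and the nonexpansiveness of the projection give
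$$D_{t+1}\le\Big(1-\frac2t\Big)D_t+\frac{\mathbb E\|G_t\|^2}{\psi^2t^2}.$$
Multiplying by $t(t-1)$ and summing over $t=2,\dots,T$ yields
$$T(T-1)D_{T+1}\le\psi^{-2}\sum_{t=2}^T\mathbb E\|G_t\|^2.\tag{16}$$
The vectors $I_i^ty_i^t/x_i$ are bounded in $L^2$. So are their averages $\bar y_i^t$, and hence so is $G_t$. Thus (16) gives $D_t=O(1/t)$.

The difference $\bar y_i^t-\nabla F_i(w^*)$ is the sum of two averages over $k<t$. The first averages the martingale differences $I_i^ky_i^k/x_i-\nabla F_i(w_k)$ and has $L^2$ norm $O(t^{-1/2})$. The second averages $\nabla F_i(w_k)-\nabla F_i(w^*)$. Its $L^2$ norm is at most $\frac{\beta+\psi}{t-1}\sum_{k<t}\sqrt{D_k}=O(t^{-1/2})$.

Let $\eta_i^t$ be the noise in $y_i^t$. Since $\sum_i\theta_i\nabla F_i(w^*)=0$,
$$G_t=\sum_i\frac{\theta_iI_i^t}{x_i}\eta_i^t+\sum_i\theta_i\Big[\bar y_i^t-\nabla F_i(w^*)+\frac{I_i^t}{x_i}\big(\nabla F_i(w_t)-\bar y_i^t\big)\Big].$$
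The second sum has $L^2$ norm $O(t^{-1/2})$. The noises are centered and independent of each other, of the past and of the current sample. The two sums are therefore orthogonal in $L^2$, and
$$\mathbb E\|G_t\|^2=\sum_i\frac{\theta_i^2}{x_i}\cdot\frac{2dW^2}{\rho_in_i^2}+O(1/t)=\psi^2C\,V(x,\rho)+O(1/t).$$
Substituting into (16) proves the claim. All implied constants depend only on the model parameters and on lower bounds for the $x_i$ and $\rho_i$. ∎

## Appendix B: Proof of Proposition 2

Take $\ell(w,\zeta)=-\langle w,\zeta\rangle$ with $\|\zeta\|\le W$, and put $r=W/\sqrt d$. Let every record of client $i$ equal a vector $m_i$. The coordinates $m_{ij}$ are independent, with density $f_0(y)=r^{-1}\cos^2(\pi y/(2r))$ on $[-r,r]$. Then $w^*=\psi^{-1}\sum_i\theta_im_i$, and an upload is equivalent to a Gaussian observation of $m_i$.

Let $\mathcal H$ consist of the types, the transcript, and all random seeds other than the upload noise. Given the types and seeds, every decision is a function of earlier uploads. The likelihood of the data is therefore the product of the Gaussian densities of the uploads. Given $\mathcal H$, the $m_{ij}$ are thus independent, with densities
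$$f_{ij}(y)\propto f_0(y)\exp\big(-S_iy^2/2+l_{ij}y\big),\qquad S_i=\frac{n_i^2}{2W^2}\sum_tI_i^t\rho_i^t,$$
where $l_{ij}$ is determined by $\mathcal H$.

Write $f=f_{ij}$, with mean $\bar m$. Both $f$ and $f'$ vanish at $\pm r$. Integration by parts gives $\int(y-\bar m)f'(y)\,dy=-1$. By Cauchy–Schwarz, $\operatorname{Var}(m_{ij}\mid\mathcal H)\ge1/J_{ij}$, where
$$J_{ij}=\int\frac{(f')^2}f=-\int f\,(\ln f)''=S_i+\frac{\pi^2}{2r^2}\,\mathbb E\Big[\sec^2\frac{\pi m_{ij}}{2r}\ \Big|\ \mathcal H\Big].$$
The squared secant has prior mean 2, and $m_{ij}$ is independent of $\varphi_i$. Hence
$$\mathbb E[J_{ij}\mid\varphi_i]=\frac{n_i^2T}{2W^2}P_i+\frac{\pi^2d}{W^2}\le\frac{n_i^2T}{2W^2}(P_i+\varepsilon_T).$$
The output $\hat w$ is determined by $\mathcal H$. Conditional independence and Jensen's inequality now give
$$\mathbb E\|\hat w-w^*\|^2\ge\frac1{\psi^2}\sum_{i,j}\theta_i^2\,\mathbb E\operatorname{Var}(m_{ij}\mid\mathcal H)\ge\frac CT\sum_i\mathbb E\frac1{P_i+\varepsilon_T}.\qquad∎$$

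## Appendix C: Proof of Lemma 1

Increasing $\Lambda$ decreases $\omega$ and increases $\nu$ on $(-1,1)$, and it enlarges $[z_0,z_1]$. Also, $\omega(z_0)=\min\{2,3-8\Lambda/9\}$. Thus $L$ is strictly increasing. It is continuous because $z_1$ is a simple root. As $\Lambda\downarrow1$, both endpoints tend to zero, so $L\to0$.

The integrand in (7) equals
$$\frac{4\Lambda}{3\omega(z)}+\frac2{3(1+z)}-\frac4{3(1-z)},$$
which has the antiderivative
$$\frac43\sqrt{\frac\Lambda{3-\Lambda}}\arctan\Big(z\sqrt{\frac\Lambda{3-\Lambda}}\Big)+\frac23\ln\big((1+z)(1-z)^2\big).$$
As $\Lambda\uparrow3$, we have $z_0=-1/3$, while $z_1$ increases and stays below $2/3$. Hence $L(\Lambda)=4\pi/\sqrt{3(3-\Lambda)}+O(1)$. So $L$ maps $(1,3)$ onto $(0,\infty)$, and inverting this estimate gives the stated expansion. ∎

## Appendix D: Proof of Proposition 3

Choose units with $R=1$ and $b\in[1,\kappa]$.

*Upper bound.* Let each client declare a budget, pay it $\rho_i$ per upload, and run (3) with $x_i=\tau\max\{0,1-1/(2\rho_i)\}$. The profit $\rho-c(\rho)$ is concave, vanishes at $b$, and is positive just below $b$. Hence $(\rho-c(\rho))/(b-\rho)$ is nondecreasing on $(0,b)$, and some budget gives positive utility.

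The function $(1-1/(2\rho))(b-\rho)$ is strictly increasing on $[1/2,\sqrt{b/2}]$. As in Theorem 4(i), undominated budgets therefore lie in $[\sqrt{b_i/2},b_i]$. Then $x_i\rho_i=\tau(\rho_i-1/2)\ge\tau\sqrt{b_i}/5$. Using $\sum_ib_i^{-1/2}\ge N/\sqrt\kappa$ and (2), we obtain
$$V(x,\rho)\le\frac{5N}K\sum_ib_i^{-1/2}\le5\sqrt\kappa\,V^*(b),$$
and Proposition 1 applies.

*Lower bound.* Put $\gamma=\kappa^{-1/2}$. For $b\in\{1,\kappa\}$, the cost
$$c_b(\rho)=\max\{0,\ \rho-\gamma(1-\rho/b)\}$$
is convex and nondecreasing, has break-even budget $b$, and allows a profit of at most $\gamma$ per upload. For $\rho\ge\gamma$, we have $c_1(\rho)-c_\kappa(\rho)=\gamma(1-1/\kappa)\rho$. For smaller $\rho$, the difference is nonnegative. Since $\kappa\ge2$, it follows that $c_1(\rho)-c_\kappa(\rho)\ge\gamma(\rho-\gamma)/2$ for all $\rho$.

Type $\kappa$ can imitate type 1, whose utility is nonnegative. Every equilibrium therefore satisfies
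$$\gamma X_i(\kappa)\ge U_i(\kappa)\ge\frac\gamma2\big(P_i(1)-\gamma X_i(1)\big).$$
Give type 1 the probability $\eta=1/(1+\sqrt\kappa)\le1/2$. Since $\gamma=\eta/(1-\eta)$,
$$P_i(1)\le2X_i(\kappa)+\gamma X_i(1)\le4\,\mathbb EX_i.$$
Lemma 3 thus applies with $v(1)=1/(4\eta)$ and $v(\kappa)=0$. We have $(\mathbb E\sqrt v)^2=\eta/4$, $\mathbb Eb^{-1/2}=2\eta$ and $\sqrt\kappa/N\le1$. The forced ratio is at least $1/(32\eta)\ge\sqrt\kappa/32$. ∎
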